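# The error law of Hankel nuclear norm denoising and an automatic choice of its regularization parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuclear magnetic resonance signals are sums of damped exponentials, and a standard convex denoiser penalizes the nuclear norm of their Hankel matrix. We determine how its error depends on the regularization parameter $\lambda$. Consider $2N+1$ samples of any sum of $R$ exponentials in white Gaussian noise of level $\sigma$, with no condition on separation or amplitudes. For large $N$ and $\sigma^2\lambda^2=o(N)$, the squared error equals the squared noiseless bias plus $\kappa\sigma^4\lambda^2$, up to a factor $1\pm\varepsilon$ and an additive $O_\varepsilon(\sigma^2R\log^3N)$. Here $\kappa$ is a universal constant defined by a limit. It follows that the optimally tuned worst-case risk is $(2\sqrt\kappa+o(1))\sigma^2\sqrt{RN}$ when $R\to\infty$ and $R=o(N)$. For a fixed number of resolved, sufficiently strong and long-lived lines that decay within the record, the best $\sigma\lambda$ is proportional to the fourth root of the sum of their lifetimes. For $R=o(N/\log^2N)$, we give a rule that uses only residual norms, knows none of $\sigma$, $R$ and $\kappa$, and matches the best parameter in hindsight up to the same factor and additive term.

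## I. Introduction

A nuclear magnetic resonance (NMR) experiment records a sum of damped exponentials together with noise. Averaging repeated scans costs instrument time, so denoising methods use the structure of the signal: the Hankel matrix of a sum of $R$ exponentials has rank at most $R$.

Cadzow's iteration [2] imposes this rank directly and must be told $R$. The convex alternative replaces the rank by the nuclear norm [3]–[5]. Qiu et al. [1] call the resulting denoiser CHORD. It needs no rank, but it needs a weight $\lambda$ on the data consistency term. A large weight leaves noise in the output, and a small weight distorts the peaks.

The aim of [1] was to set $\lambda$ automatically so that the error is close to the smallest that CHORD can achieve. Its rule rests on a heuristic reading of the optimality condition and on two fitted constants. The underlying questions remained open: what is the error at a given $\lambda$, where is its minimum, and can the minimum be found from the data?

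This paper answers these questions to leading order, for white Gaussian noise $z$ of level $\sigma$ and a record of $2N+1$ samples. Let $B(\lambda)$ be the squared error that CHORD makes on the noiseless signal. For every sum of $R$ exponentials, and for $\sigma^2\lambda^2$ small compared with $N$, we prove
$$
\text{squared error}\approx B(\lambda)+\kappa\sigma^4\lambda^2,\qquad
\text{squared residual}-\|z\|^2\approx B(\lambda)-3\kappa\sigma^4\lambda^2 .
$$
The discrepancy in each relation is at most an arbitrarily small fraction of $B+\kappa\sigma^4\lambda^2$, plus $O(\sigma^2R\log^3N)$. The constant $\kappa$ does not depend on the signal. Three consequences follow.

1. If $R\to\infty$ and $R=o(N)$, the optimally tuned worst-case risk is asymptotic to $2\sigma^2\sqrt{\kappa RN}$.
2. For finitely many resolved lines with decay factors $\tau_r$, in the regime of Theorem 3, the best parameter is asymptotic to $\sigma^{-1}(\kappa^{-1}\sum_r\tau_r^{-1})^{1/4}$. A rule that keeps $\sigma\lambda$ bounded can lose an unbounded factor.
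3. If $R=o(N/\log^2N)$, a parameter that is optimal up to the discrepancy above can be read from the residual curve alone.

Section II gives the model and related work. Section III states the theorems. Section IV discusses a spectral norm left unestimated in [1] and the scope of the results, and Section V concludes. The proofs are in the Supplementary.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. Inner products are real: $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^HY$. Indices start at $0$, and $v_{<k}$ consists of the first $k$ entries of $v$. Products and quotients of vectors are entrywise. The constant $C$ may change between occurrences, and subscripts show its dependence on parameters.

## II. Connection to prior work

Let $\mathcal X_R$ be the set of signals
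$$
(x_0)_k=\sum_{r=1}^Ra_re^{(2\pi\mathrm if_r-\tau_r)k},\qquad k=0,\dots,2N, \tag{1}
$$
with arbitrary $a_r\in\mathbb C$ and $f_r,\tau_r\in\mathbb R$. We observe $y=x_0+z$. The real and imaginary parts of the entries of $z$ are independent $\mathcal N(0,\sigma^2)$ variables.

Put $\mathcal Rx=(x_{i+j})_{i,j=0}^N$. The adjoint $\mathcal R^*$ sums anti-diagonals, and the $k$th anti-diagonal has $w_k=\min(k+1,2N+1-k)$ entries. The CHORD estimate is
$$
\hat x(\lambda)=\arg\min_x\ \|\mathcal Rx\|_*+\frac\lambda2\|y-x\|^2. \tag{2}
$$
With $Z=\mathcal R(z/w)$ and $\tilde X=\mathcal R((x_0-\hat x)/w)$, Qiu et al. [1] propose
$$
\lambda=\big|\,\mathbb E\|Z\|-\mathbb E\|\tilde X\|\,\big|^{-1}. \tag{3}
$$
They bound $\mathbb E\|Z\|$, fit the constant in their lower bound, and take $\mathbb E\|\tilde X\|=1.94\sigma$ from simulations. The resulting $\sigma\lambda$ does not depend on the signal and is roughly $3$ for large $N$.

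Much of the theory of the Hankel nuclear norm concerns recovery from few measurements, either under incoherence [4] or with measurements scaled by the anti-diagonal weights [6], [7]. See [8] for a survey. These results do not give the error of (2).

For unstructured matrices, Donoho and Gavish [9] found the exact asymptotic minimax risk of nuclear norm denoising. There the estimator is explicit. Problem (2) has no comparable formula, and Theorem 2 is a Hankel counterpart of their result.

Oymak and Hassibi [10] express the small-noise risk of any proximal denoiser as a mean squared distance from a Gaussian vector to a scaled subdifferential. We know of no earlier sharp evaluation of that distance for (2). Theorem 1 is also not restricted to small noise.

Ostrovskii [11] constructs a different estimator whose squared error on $\mathcal X_R$ is $\sigma^2R$ times logarithmic factors. We borrow his construction of a reproducing filter by averaging projectors, and adapt it to a finite window in Lemma 3. Our dyadic splitting is motivated by Peller's description of trace class Hankel operators [12]. Embedding a structured random matrix in one that the Fourier transform diagonalizes is a standard device; see [13].

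A general way to tune convex denoisers is Stein's unbiased risk estimate [14], [15], which needs $\sigma$ and a divergence. Our rule needs neither. It is an instance of the slope heuristic of Birgé and Massart [16]. Their ratio between the optimal and minimal penalties is $2$, whereas here it turns out to be $4/3$.

## III. The error law and an automatic choice of $\lambda$

Write
$$
\mathrm{Err}(\lambda)=\|\hat x(\lambda)-x_0\|^2,\qquad \mathrm{Res}(\lambda)=\|y-\hat x(\lambda)\|^2,\qquad \Gamma=R\log^3(eN/R).
$$
Let $B(\lambda)$ be the value of $\mathrm{Err}(\lambda)$ when $z=0$. It is deterministic and at most $R(N+1)/\lambda^2$.

### A. The error and the residual

**Theorem 1.** *There is a universal constant $\kappa\in[1/2,\infty)$ such that, with $V(\lambda)=\kappa\sigma^4\lambda^2$, the following holds for every $\varepsilon\in(0,1)$ and a suitable $C_\varepsilon$.*

*Let $N\ge C_\varepsilon$, $1\le R\le N$, $x_0\in\mathcal X_R$ and $\sigma>0$. With probability at least $1-\varepsilon$, simultaneously for all $\lambda>0$ with $\sigma^2\lambda^2\le N/C_\varepsilon$,*
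$$
\big|\mathrm{Err}(\lambda)-(B+V)\big|\le\varepsilon(B+V)+C_\varepsilon\sigma^2\Gamma, \tag{4}
$$
$$
\big|\mathrm{Res}(\lambda)-\|z\|^2-(B-3V)\big|\le\varepsilon(B+V)+C_\varepsilon\sigma^2\Gamma. \tag{5}
$$
*For each such $\lambda$, the expectations of the two left-hand sides satisfy the same bound.*

Informally, sample $k$ appears $w_k$ times in the Hankel matrix, so the penalty acts on it with strength about $\sqrt{w_k}/\lambda$. Noise therefore survives on about $\sigma^2\lambda^2$ samples at each end of the record. The proof shows that the energy of this surviving noise has an exact scaling limit, and that it hardly interacts with the signal.

### B. The best parameter

**Theorem 2.** *Let $R\to\infty$ and $R/N\to0$. Then*
$$
\inf_{\lambda>0}\sup_{x_0\in\mathcal X_R}\mathbb E\,\mathrm{Err}(\lambda)
\qquad\text{and}\qquad
\sup_{x_0\in\mathcal X_R}\mathbb E\inf_{\lambda>0}\mathrm{Err}(\lambda)
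$$
*both equal $(2\sqrt\kappa+o(1))\,\sigma^2\sqrt{RN}$. The first is asymptotically attained at $\lambda=\sigma^{-1}(RN/\kappa)^{1/4}$.*

Thus even knowledge of $x_0$ when choosing $\lambda$ does not improve the worst case. For a resolved spectrum the law takes an explicit form.

**Theorem 3.** *Fix $R$, nonzero amplitudes $a_r$, distinct frequencies $f_r\in[0,1)$, and numbers $\gamma_r>0$. Let $\tau_r=\gamma_r/T$, where $N\to\infty$ and*
$$
\log^6N=o(T),\qquad T=o(N),\qquad \sigma=o(T^{1/4}).
$$
*Put*
$$
S=\sum_{r=1}^R\frac1{\tau_r},\qquad \lambda_*=\frac1\sigma\Big(\frac S\kappa\Big)^{1/4}. \tag{6}
$$
*Then, in probability and locally uniformly in $c\in(0,\infty)$,*
$$
\frac{\mathrm{Err}(c\lambda_*)}{\sigma^2\sqrt{\kappa S}}\to c^2+c^{-2},\qquad
\frac{\inf_\lambda\mathrm{Err}(\lambda)}{\sigma^2\sqrt{\kappa S}}\to2 .
$$
*Any random $\tilde\lambda$ with $\mathrm{Err}(\tilde\lambda)/\inf_\lambda\mathrm{Err}(\lambda)\to1$ in probability satisfies $\tilde\lambda/\lambda_*\to1$ in probability. If $\sigma$ is fixed and $\lambda$ stays bounded, then $\mathrm{Err}(\lambda)$ exceeds a positive constant times $S$ with probability tending to one.*

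### C. An automatic rule

By (4) and (5), $\mathrm{Res}(\lambda)+4V(\lambda)$ tracks the error up to the constant $\|z\|^2$. The unknown coefficient $\kappa\sigma^4$ can be measured where the bias is negligible. This gives three steps.

1. Let $\lambda_1$ be the smallest solution of $\lambda^2\,\mathrm{Res}(\lambda)=N^2/\log N$. The left side is continuous and nondecreasing. If there is no solution, return $\hat\lambda=0$.
2. Put $\hat v=\big[\mathrm{Res}(\lambda_1/\sqrt3)-\mathrm{Res}(\lambda_1)\big]/(2\lambda_1^2)$.
3. Let $\hat\lambda$ minimize $\mathrm{Res}(\lambda)+4\hat v\lambda^2$ over $0\le\lambda\le\lambda_1$.

**Theorem 4.** *Let $R=o(N/\log^2N)$ and $\varepsilon\in(0,1)$. For all sufficiently large $N$, every $x_0\in\mathcal X_R$ and every $\sigma>0$, with probability at least $1-\varepsilon$,*
$$
\mathrm{Err}(\hat\lambda)\le(1+\varepsilon)\inf_{\lambda>0}\mathrm{Err}(\lambda)+C_\varepsilon\sigma^2\Gamma. \tag{7}
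$$
*Under the assumptions of Theorem 3, $\hat\lambda/\lambda_*\to1$ and*
$$
\frac{\mathrm{Res}(\hat\lambda/\sqrt3)-\mathrm{Res}(\hat\lambda)}{2\,\mathrm{Err}(\hat\lambda)}\to1 \tag{8}
$$
*in probability.*

The rule needs no signal-free stretch of samples for estimating $\sigma$. In the setting of (8), one further run of CHORD also reveals the error that was actually made.

## IV. Discussions

### A. The spectral norm of $\tilde X$

A theoretical estimate of $\mathbb E\|\tilde X\|$ is left as future work in [1]. It follows once the best $\lambda$ is known.

**Proposition 1.** *For all $x_0$, $z$ and $\lambda>0$, we have $\|Z+\tilde X\|\le C\log^2(N+2)/\lambda$.*

Take the setting of Theorem 3 and assume also $\log^8N=o(T)$. At $\lambda=\lambda_*$ the proposition gives
$$
\mathbb E\|\tilde X\|=\mathbb E\|Z\|+o(\sigma).
$$
The difference in (3) is therefore not a fixed multiple of $\sigma$. The fourth root in (6) varies slowly, which may explain why a constant worked well over the range of signals tested in [1].

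### B. The scope of the results

Theorem 1 identifies the leading term when $B+V$ is large compared with $\sigma^2\Gamma$. We do not make $C_\varepsilon$ explicit, and we report no numerical experiments, so we make no claim about accuracy at a particular record length.

Theorem 4 compares CHORD with its own best tuning. For $R\le N^{1-c}$ with fixed $c>0$ and $R\to\infty$, Theorem 2 and [11] show that this best tuning is still worse, in the worst case, than another tractable estimator by a power of $N$.

## V. Conclusion

Within the range and remainder of Theorem 1, the squared error of CHORD is its noiseless squared bias plus the universal term $\kappa\sigma^4\lambda^2$. This law yields the worst-case risk, the best parameter for resolved lines, and a tuning rule based only on residuals. The value of $\kappa$ and the corresponding law for multidimensional signals remain open.

## References

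[1] T. Qiu, W. Liao, D. Guo, D. Liu, X. Wang, J.-F. Cai, and X. Qu, "An auto-parameter denoising method for nuclear magnetic resonance spectroscopy based on low-rank Hankel matrix," arXiv:2001.11815, 2020.

[2] J. A. Cadzow, "Signal enhancement: A composite property mapping algorithm," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 36, pp. 49–62, 1988.

[3] M. Fazel, H. Hindi, and S. Boyd, "A rank minimization heuristic with application to minimum order system approximation," in *Proc. American Control Conf.*, 2001.

[4] Y. Chen and Y. Chi, "Robust spectral compressed sensing via structured matrix completion," *IEEE Trans. Inf. Theory*, vol. 60, pp. 6576–6601, 2014.

[5] X. Qu, M. Mayzel, J.-F. Cai, Z. Chen, and V. Orekhov, "Accelerated NMR spectroscopy with low-rank reconstruction," *Angew. Chem. Int. Ed.*, vol. 54, pp. 852–854, 2015.

[6] J.-F. Cai, X. Qu, W. Xu, and G.-B. Ye, "Robust recovery of complex exponential signals from random Gaussian projections via low rank Hankel matrix reconstruction," *Appl. Comput. Harmon. Anal.*, vol. 41, pp. 470–490, 2016.

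[7] X. Wu, J.-F. Cai, Z. Xu, and Z. Yang, "Lifted restricted isometry property and fast algorithm for spectral compressed sensing with near-rank-optimal sample complexity," arXiv:2610.18032, 2026.

[8] J. Gillard and K. Usevich, "Hankel low-rank approximation and completion in time series analysis and forecasting: a brief review," arXiv:2206.05103, 2022.

[9] D. Donoho and M. Gavish, "Minimax risk of matrix denoising by singular value thresholding," *Ann. Statist.*, vol. 42, 2014.

[10] S. Oymak and B. Hassibi, "Sharp MSE bounds for proximal denoising," *Found. Comput. Math.*, vol. 16, 2016.

[11] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383, version of June 2026.

[12] V. V. Peller, *Hankel Operators and Their Applications*. Springer, 2003.

[13] M. W. Meckes, "On the spectral norm of a random Toeplitz matrix," *Electron. Commun. Probab.*, vol. 12, pp. 315–325, 2007.

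[14] P. Nobel, E. Candès, and S. Boyd, "Tractable evaluation of Stein's unbiased risk estimate with convex regularizers," arXiv:2211.05947, 2022.

[15] P. C. Bellec and C.-H. Zhang, "Second order Stein: SURE for SURE and other applications in high-dimensional inference," arXiv:1811.04121, 2018.

[16] L. Birgé and P. Massart, "Minimal penalties for Gaussian model selection," *Probab. Theory Related Fields*, vol. 138, pp. 33–73, 2007.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

---

# Supplementary

## S-I. Preliminaries

Write $x=x_0$, $t=1/\lambda$ and $F(v)=\|\mathcal Rv\|_*$. Multiplying $x$, $z$ and $t$ by a positive number multiplies the estimate by that number. We therefore take $\sigma=1$, except in the proof of Theorem 3.

The error $e=\hat x-x$ is the minimizer in
$$
M(z,t)=\min_v\big\{\|v\|^2-2\langle z,v\rangle+2tF(x+v)\big\}.
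$$
Let $e_0$ be the minimizer for $z=0$ and put $b=b(t)=\|e_0\|$, so that $B=b^2$. The central quantity is
$$
\Delta(z,t)=M(0,t)-M(z,t).
$$
It is convex and continuously differentiable in $z$, with gradient $2e$.

The optimality condition provides a matrix $G$ with
$$
z-e=t\mathcal R^*G,\qquad\|G\|\le1,\qquad\langle G,\mathcal R(x+e)\rangle=F(x+e). \tag{S1}
$$
Monotonicity of $\partial F$ gives
$$
\|e-e_0\|^2\le\langle z,e-e_0\rangle. \tag{S2}
$$

Let $r_t=y-\hat x(1/t)$ and $s<t$. Monotonicity also gives
$$
(1/s+1/t)\langle r_s,r_t\rangle\ge\|r_s\|^2/s+\|r_t\|^2/t .
$$
By Cauchy–Schwarz, $(\|r_t\|-\|r_s\|)(\|r_s\|/s-\|r_t\|/t)\ge0$, which forces both factors to be nonnegative. The displayed inequality then yields $\langle r_s,r_t\rangle\ge\|r_s\|^2$. Hence
$$
\|r_s\|\le\|r_t\|\le(t/s)\|r_s\|,\qquad\|r_t-r_s\|^2\le\|r_t\|^2-\|r_s\|^2. \tag{S3}
$$
In particular, $b(t)$ is nondecreasing and $b(t)/t$ is nonincreasing.

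Cauchy–Schwarz on each anti-diagonal shows that
$$
\|\mathcal R^*W\|\le\sqrt d\,\|W\|_F\quad\text{if $W$ has at most $d$ nonzero rows.} \tag{S4}
$$
Let $\mathcal Rx=P\Sigma Q^H$ be a compact singular value decomposition. Then $g_0=\mathcal R^*(PQ^H)$ lies in $\partial F(x)$, and $\|g_0\|\le\sqrt{R(N+1)}$. Monotonicity gives $b\le t\|g_0\|$. By (S1),
$$
b\|x\|\ge\langle-e_0,x+e_0\rangle=tF(x+e_0)\ge t\big(F(x)-\|g_0\|b\big).
$$
Thus
$$
\frac{tF(x)}{\|x\|+t\sqrt{R(N+1)}}\le b(t)\le t\sqrt{R(N+1)}. \tag{S5}
$$

Finally, $(\mathcal R^*G)_{<k}$ depends only on the top left $k\times k$ block of $G$, so its norm is at most $k$ by (S4). Hence $\|e\|\ge\|z_{<k}\|-kt$ for $k\le N$. If $\mu\to\infty$ and $\mu\le N$, the choice $k=\lfloor\mu/4\rfloor$ gives, uniformly in $x$,
$$
\mathbb P\Big(\inf_{\lambda^2\ge\mu}\mathrm{Err}(\lambda)\ge\mu/20\Big)\to1. \tag{S6}
$$

## S-II. The proof of Theorem 1

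Lemmas 1 and 2 treat pure noise. Lemmas 3 and 4 combine a dual matrix for the noise with a dual matrix for the signal. Lemmas 5 and 6 then estimate $\Delta$, and the theorem follows by taking difference quotients.

Let $\Omega=\{0,\dots,N\}$, and for an integer $\ell\ge1$ let
$$
J_\ell=\{i\in\Omega:\ i<\ell\ \text{ or }\ i>N-\ell\}.
$$
A *block decomposition* of a vector $v$, with remainder $\xi$, is a finite sum
$$
v=\xi+\sum_\nu\mathcal R^*W_\nu,\qquad\|W_\nu\|\le\theta_\nu,\qquad W_\nu\text{ vanishing outside }J_{\ell_\nu}\times J_{\ell_\nu}.
$$
Its *weight* is $\sum_\nu\theta_\nu$ and its *cost* is $\sum_\nu\theta_\nu\sqrt{\ell_\nu}$.

### A. Noise away from the ends

**Lemma 1.** *Let $D\ge1$ be an integer, $L\ge3$, and $\psi_k=(1-w_k/D)_+$. Then $(1-\psi)z$ has a block decomposition with nonrandom $\theta_\nu,\ell_\nu$ and*
$$
\text{weight}\le C\sqrt{\frac{\log L}D},\qquad
\text{cost}\le C\sqrt{\log L}\,\log^{3/2}\Big(e+\frac ND\Big),\qquad
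\mathbb E\|\xi\|^2\le\frac{CD}{L^2}.
$$

*Proof.* We treat the indices $k\le N$. The others are handled by reversing time.

Put $d_j=2^jD$. Group $0$ consists of the indices with $k+1<2D$. For $j\ge1$, group $j$ consists of those with $d_j\le k+1<2d_j$. At most $C\log(e+N/D)$ groups are nonempty.

Fix a group and write $d=d_j$. Set $g_k=z_k/\max(w_k,D)$ on the group and $g_k=0$ elsewhere. Then $\mathcal R^*\mathcal Rg$ is the restriction of $(1-\psi)z$ to the group.

The matrix $\mathcal Rg$ vanishes outside its first $2d$ rows and columns. That block is a submatrix of the $4d\times4d$ matrix $(g_{(i+i')\bmod 4d})_{i,i'}$, whose singular values are the moduli of the $4d$ discrete Fourier sums of $g$. Each sum $\hat g$ is a circular Gaussian variable with $v=\mathbb E|\hat g|^2\le4/d$. Therefore
$$
\mathbb E(|\hat g|-\theta)_+^2\le\mathbb E(|\hat g|^2-\theta^2)_+=ve^{-\theta^2/v}\le(4/d)e^{-d\theta^2/4}.
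$$

Form $W_j$ by clipping the singular values of $\mathcal Rg$ at $\theta_j=\sqrt{8(j+\log L)/d_j}$, and take $\ell_j=2d_j$. Passing to a submatrix does not increase any singular value. So (S4) gives
$$
\mathbb E\|\mathcal R^*(\mathcal Rg-W_j)\|^2\le32\,d_je^{-2j}L^{-2}.
$$
Summing the square roots of these bounds controls $\xi$. Summing $\theta_j$ and $\theta_j\sqrt{\ell_j}=4\sqrt{j+\log L}$ controls the weight and the cost. ∎

For $t\le1$ put $D(t)=\lceil L/t^2\rceil$. With $D=D(t)$, Lemma 1 gives
$$
\text{weight}\le c_Lt,\qquad(\mathbb E\|\xi\|^2)^{1/2}\le c_L/t,\qquad\text{where }c_L=C\sqrt{(\log L)/L}. \tag{S7}
$$

### B. Noise at one end and the constant $\kappa$

For a sequence $h$ on the nonnegative integers, let $\mathcal Hh=(h_{i+j})_{i,j\ge0}$. Finite sequences are extended by zeros. Let $z$ be an infinite noise sequence, and define
$$
\begin{aligned}
\phi_D(t)&=\mathbb E\max_{h\in\mathbb C^D}\big\{2\langle z_{<D},h\rangle-\|h\|^2-2t\|\mathcal Hh\|_*\big\}\\
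&=\mathbb E\min_{W\in\mathbb C^{D\times D},\ \|W\|\le t}\|(z-\mathcal R^*W)_{<D}\|^2 .
\end{aligned} \tag{S8}
$$
The two forms agree by duality. The maximizing $h$ is the minimizing residual, so it satisfies $\mathbb E\|h\|^2=\phi_D(t)$. The function $\phi_D(t)$ is nondecreasing in $D$ and nonincreasing in $t$. Put $\phi(t)=\sup_D\phi_D(t)$.

We will use the one-sided taper $\psi'_k=(1-(k+1)/D)_+$. It is the average of $e^{2\pi\mathrm i(k+1)\omega}$ against the Fejér probability density. Hence $W\mapsto(\psi'_{i+j}W_{ij})$ is an average of multiplications by unitary diagonal matrices. It increases neither the spectral norm nor the nuclear norm.

Tapering the minimizer in (S8) gives a $D\times D$ matrix $W'$ such that
$$
\|W'\|\le t,\qquad \psi'z-\mathcal R^*W'\text{ is supported in }\{k<D\},\qquad\mathbb E\|\psi'z-\mathcal R^*W'\|^2\le\phi_D(t). \tag{S9}
$$

**Lemma 2.** *The limit $\kappa=2\lim_{t\to0}t^2\phi(t)$ exists and lies in $[1/2,\infty)$. Moreover,*
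$$
\lim_{L\to\infty}\ \liminf_{t\to0}\ 2t^2\phi_{D(t)}(t)=\kappa .
$$

*Proof. Step 1: truncation.* Let $D'\ge D=D(t)$ and $N\ge2D'$. Add $W'$ to the matrices of Lemma 1. Use the top left $D'\times D'$ block of the sum as a trial matrix for $\phi_{D'}$. By (S7) and (S9), and after letting $D'\to\infty$,
$$
\sqrt{\phi((1+c_L)t)}-c_L/t\le\sqrt{\phi_{D(t)}(t)}\le\sqrt{\phi(t)}. \tag{S10}
$$
Since $\phi_D\le2D$, this shows that $t^2\phi(t)$ is bounded as $t\to0$.

By (S4), $\sqrt{\phi_D(t)}\ge\sqrt{2D}-Dt$ for every $D$. Taking $D\sim1/(2t^2)$ gives $\liminf t^2\phi(t)\ge1/4$.

*Step 2: moving a sequence into a narrow band.* We prove an approximate superadditivity by placing $q$ solutions in $q$ disjoint frequency bands.

Fix $\eta\in(0,1)$ and a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-1/2,1/2)$ and equals $1$ on an interval of length $1-\eta$. For $h\in\mathbb C^D$ put $\hat h(\omega)=\sum_kh_ke^{-2\pi\mathrm ik\omega}$. For integers $0\le p<q$ define
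$$
(\mathcal T_ph)_n=e^{2\pi\mathrm ipn/q}\,q^{-1/2}\int\chi(\omega)^2\,\hat h(\omega)\,e^{2\pi\mathrm in\omega/q}\,d\omega,\qquad n\ge0.
$$
If $n$ ranges over all of $\mathbb Z$, this sequence has squared norm $\int\chi^4|\hat h|^2\le\|h\|^2$, and different values of $p$ give disjoint spectra. Restricting to $n\ge0$ can only decrease norms. So
$$
\Big\|\sum_p\mathcal T_ph^{(p)}\Big\|^2\le\sum_p\|h^{(p)}\|^2. \tag{S11}
$$
For the $k$th coordinate vector, the energy on $n<0$ is at most $C_\eta(1+k)^{-2}$, uniformly in $q$, because the Fourier transform of $\chi^2$ decays rapidly. Hence $\Theta=\mathcal T_p^H\mathcal T_p$ satisfies
$$
0\preceq\Theta\preceq I,\qquad\operatorname{tr}(I-\Theta)\le\eta D+C_\eta. \tag{S12}
$$

Next we show that
$$
\|\mathcal H\mathcal T_ph\|_*\le\sqrt q\,\big(\|\mathcal Hh\|_*+C_\eta\|h\|\big). \tag{S13}
$$
Modulation preserves the nuclear norm, so take $p=0$. Put $u(s)=\int\chi(\omega)e^{2\pi\mathrm is\omega}d\omega$ and $U_{ni}=q^{-1/2}u(n/q-i)$ for $n\ge0$, $i\in\mathbb Z$. Parseval's identity gives $\|U\|\le1$, as above.

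On $[-1/2,1/2]$, the function $\chi(\omega)e^{2\pi\mathrm in\omega/q}$ has Fourier coefficients $u(n/q-i)$. Using this expansion twice in $(\mathcal T_0h)_{n+n'}$ gives
$$
\mathcal H\mathcal T_0h=\sqrt q\;U\,(h_{i+j})_{i,j\in\mathbb Z}\,U^T.
$$
The quadrant $i,j\ge0$ contributes nuclear norm at most $\sqrt q\,\|\mathcal Hh\|_*$. The rest of the middle matrix consists of rows and columns with a negative index $i$. Each contributes a rank-one matrix of norm at most $\sqrt q\,\|U_{\cdot i}\|\|h\|$. Rapid decay of $u$ gives $\|U_{\cdot i}\|\le C_\eta|i|^{-2}$ for $i<0$, uniformly in $q$. Summing proves (S13).

*Step 3: superadditivity.* Write $\mathcal T_p=O_p\Theta^{1/2}$ with $O_p$ an isometry, and put $z^{(p)}=O_p^Hz$. This is a vector of $D$ noise samples with the original distribution. By (S12),
$$
\mathbb E\|\mathcal T_p^Hz-z^{(p)}\|^2=2\operatorname{tr}(I-\Theta^{1/2})^2\le2\eta D+C_\eta .
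$$
Let $h^{(p)}$ be the maximizer in (S8) for the noise $z^{(p)}$. Taper $\sum_p\mathcal T_ph^{(p)}$ to length $D'$ and use it as a trial vector for $\phi_{D'}(t/\sqrt q)$.

Tapering increases neither norm in the objective. The linear term converges in $L^1$ as $D'\to\infty$, because $\mathcal T_p^H(\psi'z)\to\mathcal T_p^Hz$ in $L^2$. With (S11) and (S13) we obtain, for every $q$,
$$
\frac{\phi(t/\sqrt q)}q\ge\phi_D(t)-2\sqrt{\phi_D(t)}\,\Big(\sqrt{2\eta D+C_\eta}+C_\eta t\Big).
$$

Multiply by $t^2$ and let $q\to\infty$. Since $\phi$ is monotone, the lower limit of the left side is $\liminf_{s\to0}s^2\phi(s)$. Now put $D=D(t)$, let $t\to0$, and then let $\eta\to0$. This gives
$$
\liminf_{s\to0}s^2\phi(s)\ge\limsup_{t\to0}t^2\phi_{D(t)}(t).
$$
By (S10), the right side tends to $\limsup_{t\to0}t^2\phi(t)$ as $L\to\infty$. So the limit exists. The last assertion also follows from (S10). ∎

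### C. Separating the signal from the noise

**Lemma 3.** *Let $x\in\mathcal X_R$ and $\ell\ge1$. There are self-adjoint linear maps $\mathcal A_\ell,\mathcal B_\ell$ on $(N+1)\times(N+1)$ matrices such that:*

*(a) $\|\mathcal A_\ell G+\mathcal B_\ell W\|\le\max(\|G\|,\|W\|)$ for all $G,W$;*

*(b) $\mathcal A_\ell\mathcal Rx=\mathcal Rx$ and $\mathcal B_\ell\mathcal Rx=0$;*

*(c) $\|\mathcal R^*\mathcal A_\ell G\|\le\|\mathcal R^*G\|+20\sqrt{R\ell}\,\|G\|$ for all $G$;*

*(d) $\|\mathcal R^*(W-\mathcal B_\ell W)\|\le8\sqrt{R\ell}\,\|W\|$ if $W$ vanishes outside $J_\ell\times J_\ell$.*

*Proof.* Let $\mathcal S$ be the span of the exponentials in (1), viewed as sequences on $\mathbb Z$. It is shift invariant and has dimension at most $R$. For a finite interval $\mathcal I$, let $\Pi_{\mathcal I}$ be the orthogonal projector onto $\{1_{\mathcal I}s:s\in\mathcal S\}$. Summing over all intervals of $\ell$ consecutive integers, define
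$$
\tilde A=\frac1\ell\sum_{\mathcal I}\Pi_{\mathcal I}\ \text{ on }\ell^2(\mathbb Z),\qquad
A=\frac1\ell\sum_{\mathcal I}\Pi_{\mathcal I\cap\Omega}\ \text{ on }\mathbb C^\Omega .
$$
By shift invariance, $\tilde A$ is a convolution. It is essentially the filter of [11].

The intervals form $\ell$ partitions of $\mathbb Z$, so each operator is an average of $\ell$ orthogonal projectors. This has four consequences.

- Both operators lie between $0$ and $I$, and $A$ fixes the restriction to $\Omega$ of each element of $\mathcal S$.
- Their $(i,j)$ entries vanish when $|i-j|\ge\ell$.
- Their rows with index in $\Omega\setminus J_\ell$ agree.
- In each operator, the rows with index in $J_\ell$ have total squared norm at most $4R$. Indeed, $A^2\preceq A$ and $\tilde A^2\preceq\tilde A$, and at most four intervals of each partition meet $J_\ell$, each contributing trace at most $R$.

Set
$$
\mathcal A_\ell G=AGA^T,\qquad\mathcal B_\ell W=(I-A)W(I-A)^T.
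$$
These maps are self-adjoint because $A$ is Hermitian. Since $A^2+(I-A)^2\preceq I$, the block row $[A\ \ I-A]$ is a contraction, which gives (a). The columns of the symmetric matrix $\mathcal Rx$ are restrictions of elements of $\mathcal S$, which gives (b).

For (c), extend $v\in\mathbb C^{2N+1}$ by zeros and put $H=(v_{i+j})_{i,j\in\mathbb Z}$. Let $A_0$ be $A$ padded with zeros to an $\Omega\times\mathbb Z$ matrix, and let $A_1$ consist of the rows of $\tilde A$ in $\Omega$. Then
$$
\mathcal A_\ell\mathcal Rv=A_0HA_0^T,\qquad A_1HA_1^T=\mathcal R\tilde v,
$$
where $\tilde v$ is the restriction of $\tilde A^2v$ to $\{0,\dots,2N\}$. In particular $\|\tilde v\|\le\|v\|$.

The matrix $E=A_0-A_1$ has $\|E\|_F\le4\sqrt R$ and at most $6\ell$ nonzero columns. Every row of $H$ has norm $\|v\|$, so $\|EH\|_*\le4\sqrt{6R\ell}\,\|v\|$. Hence
$$
\|\mathcal A_\ell\mathcal Rv-\mathcal R\tilde v\|_*=\|EHA_0^T+A_1HE^T\|_*\le20\sqrt{R\ell}\,\|v\|.
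$$
It follows that
$$
\langle\mathcal R^*\mathcal A_\ell G,v\rangle=\langle G,\mathcal A_\ell\mathcal Rv\rangle\le\big(\|\mathcal R^*G\|+20\sqrt{R\ell}\,\|G\|\big)\|v\|,
$$
which is (c).

For (d), write $W-\mathcal B_\ell W=AW+(I-A)WA^T$. This matrix has Frobenius norm at most $4\sqrt R\,\|W\|$ and at most $4\ell$ nonzero rows. Now apply (S4). ∎

The next lemma uses a different length $\ell$ for each block of noise. This is what keeps the remainder in Theorem 1 logarithmic in $N$.

**Lemma 4.** *Suppose a vector $z$ has a block decomposition with remainder $\xi$, weight at most $t$ and cost $c$. Put $\delta=28c\sqrt R$. Then*
$$
\Delta(z,t)+b^2\le(b+\|\xi\|+\delta)^2, \tag{S14}
$$
$$
\tfrac12\big[\Delta(z,t)+\Delta(-z,t)\big]+b^2\le\Big(\sqrt{b^2+\|\xi\|^2}+\delta\Big)^2. \tag{S15}
$$

*Proof.* Let $G$ satisfy (S1) for zero noise. Then $t\|\mathcal R^*G\|=b$ and $M(0,t)=2t\langle G,\mathcal Rx\rangle-b^2$. Define
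$$
Y_0=\Big(t-\sum_\nu\theta_\nu\Big)G+\sum_\nu\theta_\nu\mathcal A_{\ell_\nu}G,\qquad
Y_\pm=Y_0\pm\sum_\nu\mathcal B_{\ell_\nu}W_\nu .
$$
Lemma 3(a), applied for each $\nu$, gives $\|Y_\pm\|\le t$. Lemma 3(b) gives $\langle Y_\pm,\mathcal Rx\rangle=t\langle G,\mathcal Rx\rangle$.

Insert $tF(x+v)\ge\langle Y_\pm,\mathcal R(x+v)\rangle$ into the definition of $M(\pm z,t)$ and minimize over $v$. The result is
$$
\Delta(\pm z,t)+b^2\le\|\pm z-\mathcal R^*Y_\pm\|^2 .
$$
By Lemma 3(c), $\mathcal R^*Y_0$ is within $20c\sqrt R$ of a vector $g$ with $\|g\|\le b$. By Lemma 3(d), $z-\sum_\nu\mathcal R^*\mathcal B_{\ell_\nu}W_\nu$ is within $8c\sqrt R$ of $\xi$. Therefore
$$
\Delta(\pm z,t)+b^2\le(\|\pm\xi-g\|+\delta)^2 .
$$
This gives (S14). Averaging the two signs, with Minkowski's inequality and the parallelogram identity, gives (S15). ∎

### D. Estimates of $\Delta$

**Lemma 5.** *For each $\mu\ge R$ there is a random variable $\beta\ge0$ with $\mathbb E\beta^2\le C(\mu+\Gamma)$ such that, for all $t\ge\mu^{-1/2}$ at once,*
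$$
|\langle z,e\rangle|+\|e-e_0\|^2\le3(2b\beta+\beta^2).
$$
*In particular, $\mathbb E\|e\|^2\le C(b^2+t^{-2}+\Gamma)$ for every $t>0$.*

*Proof.* Apply Lemma 1 with $L=3$ and $D=\lceil C\mu\rceil$, where $C$ makes the weight at most $\mu^{-1/2}/2$. Add $\psi z$ to the remainder. This gives a block decomposition of $z$ with $\mathbb E\|\xi\|^2\le C\mu$ and $\delta\le C\sqrt\Gamma$.

Put $\beta=2\|\xi\|+2\delta$, $\rho=2b\beta+\beta^2$ and $\varphi(s)=\Delta(sz,t)$. By (S14), $\varphi\le\rho$ on $[-2,2]$. Since $\varphi$ is convex and $\varphi(0)=0$, also $\varphi\ge-\rho$ there. Thus $|\varphi'(0)|$ and $|\varphi'(1)|$ are at most $2\rho$.

These derivatives are $2\langle z,e_0\rangle$ and $2\langle z,e\rangle$, so (S2) proves the first claim. For the second, take $\mu=\max(R,t^{-2})$. ∎

Note that $\Gamma\ge R$, and that $\Gamma\to\infty$ as $N\to\infty$, uniformly in $1\le R\le N$. Put $K=K(t)=t^{-2}+b(t)^2$. It is within constant factors of $B+V$.

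**Lemma 6.** *For every $\eta\in(0,1)$ there is $C_\eta$ such that, if $N\ge C_\eta$ and $\Gamma/4\le t^{-2}\le N/C_\eta$, then*
$$
|\mathbb E\Delta(z,t)-\kappa t^{-2}|\le\eta K+C_\eta\Gamma .
$$

*Proof.* We first choose $L$ large in terms of $\eta$, and then $C_\eta$ large in terms of $L$ and $\eta$. The hypotheses then make $t$ as small as needed and ensure $R\le D\le N/2$ for $D=D(t)$.

For the lower bound, use the trial vector $e_0\pm h$ in $M(\pm z,t)$ and apply the triangle inequality to $F$. For every $h$ this gives
$$
\tfrac12\big[\Delta(z,t)+\Delta(-z,t)\big]\ge2\langle z,h\rangle-\|h\|^2-2tF(h).
$$
Let $h$ be the sum of the maximizers in (S8) for the two ends of the record, with time reversed at the right end. Their supports are disjoint. By symmetry of the noise and Lemma 2,
$$
\mathbb E\Delta(z,t)\ge2\phi_D(t)\ge(\kappa-\eta)t^{-2}.
$$

For the upper bound, apply (S9) at both ends with $(1-c_L)t$ in place of $t$. The two matrices occupy disjoint rows and columns. Their sum therefore has norm at most $(1-c_L)t$, and we count it as a single block with $\ell=D$.

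Adding the decomposition of Lemma 1 gives a block decomposition of $z$ of weight at most $t$. By (S7) and Lemma 2,
$$
(\mathbb E\|\xi\|^2)^{1/2}\le\sqrt{2\phi((1-c_L)t)}+c_L/t\le\sqrt{\kappa+\eta/2}\,/t .
$$
Its cost is at most $t\sqrt D+C\sqrt{\log L}\log^{3/2}(e+N/R)$, so $\delta\le C_L\sqrt\Gamma$. Taking expectations in (S15) yields
$$
\mathbb E\Delta(z,t)+b^2\le\Big(\sqrt{b^2+(\kappa+\eta/2)t^{-2}}+C_L\sqrt\Gamma\Big)^2 .
$$
Young's inequality for the cross term completes the proof. ∎

### E. From $\Delta$ to the error

*Proof of Theorem 1.* We use the identity $\mathrm{Res}-\|z\|^2=\|e\|^2-2\langle z,e\rangle$.

*The range $t^{-2}\le\Gamma$.* Apply Lemma 5 with $\mu=\Gamma$. By Young's inequality, throughout this range,
$$
\big|\|e\|^2-b^2\big|+2|\langle z,e\rangle|\le\varepsilon b^2+C_\varepsilon\beta^2.
$$
Here $V\le\kappa\Gamma$ and $\mathbb E\beta^2\le C\Gamma$. So (4) and (5) hold in expectation. By Markov's inequality they also hold on the whole range with probability at least $1-\varepsilon/2$.

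*A single $t$ with $t^{-2}\ge\Gamma$.* Fix $\alpha\in(0,1/2)$ and let $t^{-2}\le N/C_\alpha$. Define
$$
\Lambda(u,s)=\min_v\big\{u\|v\|^2-2s\langle z,v\rangle+2tF(x+v)\big\},
$$
$$
\Delta_{u,s}=\Lambda(u,0)-\Lambda(u,s)=u\,\Delta(sz/u,\,t/u).
$$
Consider the five pairs $(u,s)=(1,1)$, $(1\pm\alpha,1)$, $(1,1\pm\alpha)$. By (S3), $b(t/u)=(1+O(\alpha))b(t)$. Apply Lemma 6 with $\eta=\alpha^2$, rescaled to noise level $s/u$. It gives
$$
|\mathbb E\Delta_{u,s}-Vs^4/u|\le C\alpha^2K+C_\alpha\Gamma .
$$

The Gaussian Poincaré inequality [17, Theorem 3.20] states that $\operatorname{Var}\varphi(z)\le\mathbb E\|\nabla\varphi(z)\|^2$ for a continuously differentiable function of a standard Gaussian vector. With Lemma 5, it gives $\operatorname{Var}\Delta_{u,s}\le CK$.

Let $\Xi$ be the largest of the five values $|\Delta_{u,s}-Vs^4/u|$. Then
$$
\mathbb E\,\Xi\le C\alpha^2K+C_\alpha\Gamma,\qquad
\mathbb P\big(\Xi>C\alpha^2K+C_\alpha\Gamma\big)\le C\alpha^{-4}t^2. \tag{S16}
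$$

Use $e$ as a trial vector in $\Lambda(1,s)$ and $\Lambda(u,1)$. Use the minimizer of $\Lambda(u,0)$, whose norm is $b(t/u)$, as a trial vector in $\Lambda(1,0)$. We obtain
$$
2(s-1)\langle z,e\rangle\le\Delta_{1,s}-\Delta_{1,1},\qquad
(u-1)\big(\|e\|^2-b(t/u)^2\big)\ge\Delta_{1,1}-\Delta_{u,1}.
$$
Taking both signs in $s=1\pm\alpha$ and $u=1\pm\alpha$ gives
$$
|\langle z,e\rangle-2V|+\big|\|e\|^2-B-V\big|\le C(\alpha K+\Xi/\alpha). \tag{S17}
$$
For small $\alpha$, (S16) and (S17) prove (4) and (5) in expectation.

*All such $t$ at once.* Use the grid $t_j=\Gamma^{-1/2}(1+\alpha)^{-j}$, $j\ge0$, as far as $t_j^{-2}\le N/C_\alpha$. The failure probabilities in (S16) sum to at most $C_\alpha/\Gamma$, which is below $\varepsilon/2$ for large $N$.

Outside this event, the left sides of (4) and (5) are at most $C\alpha K+C_\alpha\Gamma$ at every grid point. Between neighboring points, $B$ and $V$ change by factors $1+O(\alpha)$. Monotonicity of $\mathrm{Res}$ extends the bound for (5) to intermediate $t$.

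By (S3), the squared distance between the errors at $t_j$ and at $t\in[t_{j+1},t_j]$ is at most
$$
\|r_{t_j}\|^2-\|r_{t_{j+1}}\|^2\le C\alpha K+C_\alpha\Gamma.
$$
So the left side of (4) is at most $C\sqrt\alpha\,K+C_\alpha\Gamma$ at intermediate $t$. Choose $\alpha$ small in terms of $\varepsilon$, and then $C_\varepsilon$ large. ∎

## S-III. The proof of Theorem 2

The second quantity is at most the first, and $\Gamma=o(\sqrt{RN})$. At $\lambda^2=\sqrt{RN/\kappa}=o(N)$, Theorem 1 and (S5) give, uniformly on $\mathcal X_R$,
$$
\mathbb E\,\mathrm{Err}(\lambda)\le(2\sqrt\kappa+o(1))\sqrt{RN}.
$$

For the lower bound, put $d=\lceil N/\sqrt R\rceil$ and $p=N+d$. Consider the signal
$$
x_k=\sum_{r=0}^{R-1}e^{2\pi\mathrm ir(k-N)/p}.
$$
Pairing $\mathcal Rx$ with the reversal permutation matrix gives $F(x)\ge(N+1)R$.

The indices with $|k-N|<p/2$ lie in one period, so they contribute at most $Rp$ to $\|x\|^2$. For the other indices, $|x_k|\le p/(2(p-|k-N|))$, so they contribute at most $p^2/d$. Hence $\|x\|^2\le(1+o(1))RN$, and
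$$
F(x)^2/\|x\|^2\ge(1-o(1))RN .
$$

Multiply $x$ by a sufficiently large number. By (S5) and the monotonicity of $b$,
$$
b(t)^2\ge(1-o(1))RN\min(t^2,1)\quad\text{for all }t>0.
$$
Therefore $\inf_\lambda(B+V)\ge(2\sqrt\kappa-o(1))\sqrt{RN}$.

Use (4) for $\lambda^2\le N/C_\varepsilon$ and (S6) for larger $\lambda$. With probability at least $1-\varepsilon-o(1)$,
$$
\inf_\lambda\mathrm{Err}(\lambda)\ge(1-\varepsilon-o(1))\,2\sqrt{\kappa RN}.
$$
Take expectations and let $\varepsilon\to0$. ∎

## S-IV. The proof of Theorem 3

Here $\sigma$ is general, and constants may depend on the fixed parameters. We first show that, uniformly in $t>0$,
$$
b(t)=t\sqrt S\,\big(1+o(1)+O(\sqrt t)\big). \tag{S18}
$$

*The subgradient.* Put $\zeta_r=e^{2\pi\mathrm if_r-\tau_r}$ and $u_r=(\zeta_r^k)_{k=0}^N$. Then $\|u_r\|^2\sim1/(2\tau_r)$, and $u_r^Hu_s=O(1)$ for $r\ne s$. So the matrix $Y$ with columns $y_r=u_r/\|u_r\|$ satisfies $Y^HY\to I$. Moreover,
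$$
\mathcal Rx=Y\operatorname{diag}(a_r\|u_r\|^2)\,Y^T,
$$
and the diagonal matrix divided by $T$ has an invertible limit. Hence the smallest nonzero singular value $s_{\min}$ of $\mathcal Rx$ has order $T$. Continuity of the polar factor at an invertible $R\times R$ matrix gives
$$
PQ^H=Y\big(\operatorname{diag}(a_r/|a_r|)+o(1)\big)Y^T .
$$

The vector $\mathcal R^*(y_ry_s^T)$ is a convolution, with norm at most $\|y_r\|_{\ell^1}=O(\sqrt T)$. Define
$$
g_k=\sum_r\frac{a_r}{|a_r|}\,\frac{(k+1)\zeta_r^k}{\|u_r\|^2},\qquad0\le k\le2N .
$$
Since $T=o(N)$, the indices $k>N$ contribute $o(T)$ to the squared norms involved. Summing geometric series gives
$$
\|g-g_0\|=o(\sqrt T),\qquad\|g\|^2\sim S,\qquad\|\mathcal Rg\|_F^2=O(T^2). \tag{S19}
$$
In the middle relation, line $r$ contributes $(1+o(1))\,4\tau_r^2\cdot2/(2\tau_r)^3\sim1/\tau_r$. The cross terms are $o(T)$ because the frequencies are distinct.

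*A second-order bound.* Let $E$ satisfy $(I-PP^H)E(I-QQ^H)=0$. With $E_1=EQ\Sigma^{-1/2}$ and $E_2=\Sigma^{-1/2}P^HE(I-QQ^H)$, we have
$$
\mathcal Rx+E=(P\Sigma^{1/2}+E_1)(\Sigma^{1/2}Q^H+E_2)-E_1E_2 .
$$
Applying $\|X_1X_2\|_*\le\frac12(\|X_1\|_F^2+\|X_2\|_F^2)$ to both products gives
$$
\|\mathcal Rx+E\|_*\le F(x)+\langle PQ^H,E\rangle+\|E\|_F^2/s_{\min}.
$$

The matrix $\mathcal Rg$ is a linear combination of the matrices $u_r'u_r^T+u_ru_r'^T$, where $(u_r')_k=(k+\frac12)\zeta_r^k$. So $E=-t\mathcal Rg$ is admissible, and
$$
F(x-tg)\le F(x)-t\langle g_0,g\rangle+Ct^2T.
$$
Compare the objective of $M(0,t)$ at $e_0$ and at $-tg$, and use $F(x+e_0)\ge F(x)+\langle g_0,e_0\rangle$. Completing squares gives
$$
\|e_0+tg_0\|^2\le t^2\|g-g_0\|^2+Ct^3T .
$$
Together with (S19), this proves (S18).

*Conclusion.* The assumptions imply $\lambda_*\to\infty$, $\sigma^2\lambda_*^2=o(N)$ and $\Gamma=o(\sqrt S)$. Locally uniformly in $c$,
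$$
V(c\lambda_*)=c^2\sigma^2\sqrt{\kappa S},\qquad B(c\lambda_*)=(c^{-2}+o(1))\,\sigma^2\sqrt{\kappa S}. \tag{S20}
$$
Theorem 1 now gives the first limit.

Since $V$ increases and $B$ does not, $B+V\ge(4-o(1))\sigma^2\sqrt{\kappa S}$ outside $[\lambda_*/2,2\lambda_*]$. Values of $\lambda$ beyond the range of Theorem 1 are excluded by (S6). The function $c^2+c^{-2}$ has its unique minimum at $c=1$. This proves the claims about the infimum and about $\tilde\lambda$.

Finally, by (S18) there is a fixed $t_0>0$ such that $b(t)^2\ge S\min(t,t_0)^2/2$ for all $t$ and all large $N$. With (4), this proves the last claim. ∎

## S-V. The proof of Theorem 4

Take $\sigma=1$ and put $\mu=N/\log N$. Then $\Gamma=o(\sqrt{RN})$ and $\sqrt{RN}=o(\mu)$. All statements below are uniform in $x\in\mathcal X_R$.

For $\lambda^2\in[\mu/24,\mu/2]$, (S5) gives $B=o(\mu)$. By (5), uniformly on this interval,
$$
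\mathrm{Res}(\lambda)=\|z\|^2-3\kappa\lambda^2+o_{\mathbb P}(\mu),\qquad\|z\|^2=(4+o_{\mathbb P}(1))N .
$$
By (S3), $\lambda^2\mathrm{Res}(\lambda)$ is continuous and nondecreasing. So, with probability tending to one, $\lambda_1$ exists and $\lambda_1^2\in[\mu/8,\mu/2]$. The same display then gives $\hat v\to\kappa$ in probability.

Apply Theorem 1 with a small $\eta$ in place of $\varepsilon$. Its bounds extend to $\lambda=0$ by continuity. With probability at least $1-\eta-o(1)$, both
$$
\mathrm{Err}(\lambda)\qquad\text{and}\qquad\mathrm{Res}(\lambda)+4\hat v\lambda^2-\|z\|^2
$$
are within $2\eta(B+V)+C_\eta\Gamma$ of $B+V$, for all $\lambda\le\lambda_1$. Since $\hat\lambda$ minimizes the second expression,
$$
\mathrm{Err}(\hat\lambda)\le(1+C\eta)\inf_{\lambda\le\lambda_1}\mathrm{Err}(\lambda)+C_\eta\Gamma .
$$

On the same event, the choice $\lambda^2=\sqrt{RN}$ shows that this infimum is $O(\sqrt{RN})=o(\mu)$. By (S6), with probability tending to one, every $\lambda>\lambda_1$ has error at least $\mu/160$. So the restricted infimum equals the full one. Taking $\eta$ small proves (7).

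Under the assumptions of Theorem 3, the additive term in (7) is negligible, so $\hat\lambda/\lambda_*\to1$. By (S20), replacing $\hat\lambda$ with $\hat\lambda/\sqrt3$ divides $V$ by $3$ and asymptotically multiplies $B$ by $3$. Hence (5) gives
$$
\mathrm{Res}(\hat\lambda/\sqrt3)-\mathrm{Res}(\hat\lambda)=(3B-V)-(B-3V)+o_{\mathbb P}(B+V)=(2+o_{\mathbb P}(1))(B+V),
$$
with $B$ and $V$ evaluated at $\hat\lambda$. Together with (4), this is (8). ∎

## S-VI. The proof of Proposition 1

By (S1), $Z+\tilde X=t\,\mathcal R(g/w)$, where $g=\mathcal R^*G$ and $\|G\|\le1$. We bound the contribution of the indices $k\le N$. The rest follows by reversing time.

For $1\le n\le N+1$, put $p_n(\omega)=\sum_{k<n}g_ke^{2\pi\mathrm ik\omega}$. This is a partial Fourier sum of $\sum_{i,j<n}G_{ij}e^{2\pi\mathrm i(i+j)\omega}$, whose modulus is at most $n$. The Dirichlet kernel has $L^1$ norm at most $C\log(2n)$, so $|p_n|\le Cn\log(2n)$. Summation by parts gives
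$$
\Big|\sum_{k\le N}\frac{g_k}{k+1}e^{2\pi\mathrm ik\omega}\Big|
=\Big|\frac{p_{N+1}(\omega)}{N+1}+\sum_{n=1}^N\frac{p_n(\omega)}{n(n+1)}\Big|\le C\log^2(N+2).
$$
The spectral norm of a Hankel matrix is at most the supremum norm of its symbol, which proves the proposition. ∎
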